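\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prp}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Sharp Threshold for Non-stationary Texture Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two non-stationary Gaussian textures meet along a curve of H\"older smoothness $\gamma$ in an $n\times n$ image. Their local autocovariances, recorded at about $n$ lags, drift with Lipschitz constant $L$ and differ by at least $\Delta$ in sup norm at each point of the curve. We ask how small $\Delta$ can be if the image is to be segmented consistently. For $1<\gamma\le3$ there is a sharp threshold at $\Delta=(72\,\kappa(\gamma)L^2\log n/n^2)^{1/4}$, where $\kappa$ is explicit and changes form at $\gamma=(\sqrt{17}-1)/2$. Above the threshold a polynomial-time method is consistent. Below it, every method has a worst-case error rate of at least $1/4-o(1)$. For $\gamma>3$ we determine the threshold to within $2\%$.
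\end{abstract}

\section{Introduction}

Lighting and perspective make the appearance of a texture vary across an image. Two distant parts of one region may then differ more than two adjacent regions do, and a segmentation method has to tell an abrupt change from a gradual one.

\citet{zheng} models this situation with Gaussian fields. The feature of a pixel is its vector of local autocovariances, which has of order $n$ entries in an $n\times n$ image. In sup norm, the feature is Lipschitz within each region, with constant $L$ of order $\sqrt{\log n}$, and it jumps across the boundary. That paper studies single-linkage clustering when the jump is at least of order $\log n/\sqrt n$. We ask what the smallest jump is that any method can resolve.

Most theory for boundary estimation takes the contrast as fixed \citep{kt}. Faint gray-level edges are found by averaging along candidate curves \citep{ofir}, and the analyses of Gaussian textures by \citet{ablv} and \citet{cui} concern stationary ones. Closest to our question are the minimax rates for a jump in the volatility \citep{bjv} or the spectrum \citep{casini} of a slowly varying time series. In an image there is a whole curve along which to gather evidence. However, a condition in sup norm lets the lag that carries the jump change from place to place, so averaging along the curve can erase the signal.

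We show that the critical jump is nevertheless explicit. Let $\gamma>1$ be the smoothness of the boundary, let $\gamma_0=(\sqrt{17}-1)/2$, and define
\begin{equation}\label{kappa}
\Delta_n(r)=\Big(\frac{72\,rL^2\log n}{n^2}\Big)^{1/4},\qquad
\kappa(\gamma)=\begin{cases}
\gamma(3-\gamma)/(1+\gamma), & 1<\gamma\le\gamma_0,\\[2pt]
\big(\sqrt{3-1/\gamma}-\sqrt{1-1/\gamma}\,\big)^2, & \gamma_0\le\gamma\le3,\\[2pt]
(1+1/\gamma)/2, & \gamma\ge3.
\end{cases}
\end{equation}
Let $\bar\kappa$ be the same function with the middle formula continued to all $\gamma>3$. Consistent segmentation at jump $\Delta_n(r)$ is possible if $r>\bar\kappa(\gamma)$ and impossible if $r<\kappa(\gamma)$. The threshold is therefore exact for $\gamma\le3$. For boundaries of bounded curvature it is $\Delta_n(3-\sqrt5)$. For $\gamma>3$ we do not obtain the exact constant, but our two bounds on the jump differ by a factor less than $1.018$. When $L=\sqrt{\log n}$, the threshold has order $\sqrt{\log n/n}$ for every $\gamma$.

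We borrow several ideas. The last two lines of \eqref{kappa} are the sparse detection boundary of \citet{ingster} and \citet{dj} for $n^b$ signals among $n^{1+b}$ observations, where $b=(1-1/\gamma)/2$. \citet{cw} extend that boundary to signals aligned on an unknown interval. The first line of \eqref{kappa} is different, and reflects the cost of following an unknown curve. The number $72$ comes from an optimal recovery problem, in the spirit of \citet{donoho}. Counting in thin tubes goes back at least to \citet{adh}, and unpredictable paths serve as priors in \citet{maze}. Moments of order between one and two are a tool from the study of directed polymers \citep{ed}.

Section~\ref{sec:above} gives the model and a method that succeeds above the threshold. Section~\ref{sec:below} proves the lower bound. Section~\ref{sec:example} shows that single-linkage clustering of patches can fail at jumps as large as $n^{-1/4}$. Section~\ref{sec:discussion} discusses the assumptions.

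\section{Above the Threshold}\label{sec:above}

We describe the model in Section~\ref{sec:model} and the method in Section~\ref{sec:method}, and prove consistency in Section~\ref{sec:theory}. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Throughout, $n$ is large and all estimates are uniform over the model.

\subsection{Model}\label{sec:model}

We observe $X=(X_t)_{t\in\cT}\sim N(0,\Sigma)$, where $\cT=\{1,\dots,n\}^2$. A function $F$ on $[0,1]^2$ divides the square $[0,n]^2$ into two regions and defines their boundary:
\[
\cG_1=\{y:F(y/n)>0\},\qquad \cG_0=\{y:F(y/n)\le0\},\qquad \Gamma=\{y:F(y/n)=0\}.
\]
The edge of the square is called the frame. The set of lags is $\cM=\{-m,\dots,m\}^2$. Texture $k\in\{0,1\}$ has a local autocovariance $C^k_y\in\mathbb R^{\cM}$ at each point $y$ of the square, and
\[
\Sigma(t,t+i)=C^k_t(i)\quad\text{whenever $i\in\cM$ and the pixels $t,t+i$ are both in $\cG_k$.}
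\]
The two textures need not be independent. The error rate of an estimate $\hat\cG\subset\cT$ is the fraction of pixels it mislabels, minimized over the two ways of naming the regions.

The parameters are the smoothness $\gamma>1$ and a bound $B\ge2$, both fixed, together with the drift $L$, the range $m$ and the jump $\Delta$. We take
\[
1\le L\le\log n,\qquad m=n^{1/2-o(1)},\qquad m\le\sqrt n/\log n,\qquad \Delta=\Delta_n(r)\ \text{ with $r>0$ fixed}.
\]
Put $d=\lceil\gamma\rceil-1$, $b=(1-1/\gamma)/2$, $\lambda=L/n$ and $w=\Delta/(2\lambda)$. Thus $w$ is the distance over which the drift can make up half the jump. Direct substitution gives
\begin{equation}\label{scales}
w=n^{1/2+o(1)},\qquad \tfrac29\lambda^2w^4=r\log n,\qquad m/w=O\big((\log n)^{-3/4}\big),\qquad m\Delta\to0.
\end{equation}

\subsection{Method}\label{sec:method}

Suppose $r>\bar\kappa=\bar\kappa(\gamma)$, and set
\[
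s=\max\Big\{b,\frac{3-\gamma}{2\gamma(1+\gamma)}\Big\},\qquad q=\gamma(s-b),\qquad \epsilon=\tfrac1{10}\min\{\sqrt r-\sqrt{\bar\kappa},\sqrt s\}.
\]
By Lemma~\ref{lem:constants}, $0\le q<s<1/2$.

\paragraph{Windows.} We use the kernel
\[
\psi(z)=\sign(z_2)\,(1-|z|-|z_2|)_+,\qquad z\in\mathbb R^2,
\]
whose support is a lens bounded by two parabolas. A window consists of a pixel $x$, farther than $2w$ from the frame, and one of $n$ equally spaced unit vectors $\nu$. Let $z(t)$ be the coordinates of $(t-x)/w$ in the basis $(\nu^\perp,\nu)$, and let $\zeta=(\log n)^{-1/2}$. Define weights $\psi_t$ proportional to $\psi(z(t))\mathbf 1\{|z_2(t)|>\zeta\}$, with $\sum_t\psi_t^2=1$. For $i\in\cM$ compute
\[
Y(i)=\sum_t\psi_tX_tX_{t+i},\qquad \hat c^\pm(i)=2\sum_{t:\,\pm\psi_t>0}\psi_t^2X_tX_{t+i}.
\]
Extending vectors by zero outside $\cM$, we estimate the variance of $Y(i)$ by Bartlett's formula:
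\[
\hat v(i)=\tfrac12V_i(\hat c^+)+\tfrac12V_i(\hat c^-),\qquad V_i(c)=\sum_k\big[c(k)^2+c(k+i)c(k-i)\big]\ge0.
\]
Let $\tau_0=\sqrt{2(s+q)}+\epsilon$, and $\tau_i=\sqrt{2(1+s+q)}+\epsilon$ for $i\ne0$. The window \emph{fires} if
\begin{equation}\label{fire}
|Y(i)|>\Big(\tfrac3{10}\sqrt r+\tau_i\sqrt{\hat v(i)}+2\epsilon\Big)\sqrt{\log n}\quad\text{for some }i\in\cM.
\end{equation}
Near the threshold, even a window placed on the boundary may fire only rarely. We therefore count firings along curves.

\paragraph{Tubes.} Define a length, a width and a tolerance by
\[
\ell=wn^s,\qquad W=\big(w+n(\ell/n)^\gamma\big)\log n=wn^{q+o(1)},\qquad \rho=W\log n,
\]
so that $w\ll W\ll\rho\ll\ell\ll n$. A tube consists of a base pixel $x$ at distance at least $3\ell$ from the frame, one of the directions $\nu$, and a polynomial $P(u)=\sum_{k=1}^dP_k(u/\ell)^k$ with integer coefficients $|P_k|\le\ell/\log n$. There are $n^{O(1)}$ tubes.

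The point $x+u\nu^\perp+z\nu$ has tube coordinates $(u,z)$. For $u\in10w\mathbb Z\cap[0,\ell]$, the \emph{section} at $u$ is the set of windows with direction $\nu$ centered at the pixels nearest to the points
\[
(u,P(u)+z),\qquad z\in(w/\log n)\mathbb Z,\quad |z|\le W.
\]
A section has $n^{q+o(1)}$ windows. Split $[0,\ell]$ into $2d+1$ equal parts. The tube is \emph{accepted} if, in each part, at least $\log n$ sections contain a window that fires.

Algorithm~\ref{alg} turns the accepted tubes into a segmentation in polynomial time. In it, $\cT'$ is the set of pixels at distance at least $4\ell$ from the frame.

\begin{algorithm}[H]
\caption{Texture Segmentation by Counting in Tubes}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The image $X$ and the parameters $\gamma,L,m,r$.
\ENSURE A label in $\{0,1\}$ for each pixel.
\STATE Let $\hat\Gamma$ be the set of base pixels of the accepted tubes.
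\STATE Call a pixel of $\cT'$ safe if it is farther than $2\rho$ from $\hat\Gamma$.
\STATE Link any two safe pixels within distance $30\rho$. Mark the link if the segment joining them passes within distance $1$ of $\hat\Gamma$.
\STATE Propagate labels along a spanning forest, switching label at each marked link. Label the other pixels arbitrarily.
\end{algorithmic}
\end{algorithm}

\subsection{Theory}\label{sec:theory}

\begin{asp}\label{a1}
The partial derivatives of $F$ of order at most $d$ are bounded by $B$, those of order $d$ are $(\gamma-d)$-H\"older with constant $B$, and $|\nabla F|\ge1$ wherever $F=0$.
\end{asp}
\begin{asp}\label{a2}
$\|\Sigma\|\le1$, and $\Sigma(t,t+i)=0$ for $i\notin\cM$.
\end{asp}
\begin{asp}\label{a3}
$\|C^k_y-C^k_{y'}\|_\infty\le L|y-y'|/n$ for $k=0,1$ and all $y,y'$.
\end{asp}
\begin{asp}\label{a4}
$\|C^1_y-C^0_y\|_\infty\ge\Delta$ for all $y\in\Gamma$.
\end{asp}

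Let $\cR_n(r)$ be the minimax expected error rate under Assumptions~\ref{a1}--\ref{a4}. These are in force for the rest of the section.

Consider the disc of radius $2w$ around the center $x$ of a window. The window is \emph{clean} if this disc does not meet $\Gamma$. It is \emph{aligned} if the points $y$ of the disc with $\langle y-x,\nu\rangle\ge\zeta w/2$ are in $\cG_1$ and those with $\langle y-x,\nu\rangle\le-\zeta w/2$ are in $\cG_0$. Since $m=o(\zeta w)$, in both cases each half $\{t:\pm\psi_t>0\}$ lies in a single region, together with its $3m$-neighborhood.

\begin{lem}\label{lem:mean}
In a clean window, $|\E Y(i)|\le(\frac3{10}+o(1))\sqrt{r\log n}$ for all $i\in\cM$. In an aligned window, $|\E Y(i)|\ge(\frac{13}{10}-o(1))\sqrt{r\log n}$ for some $i\in\cM$.
\end{lem}

\begin{proof}
The integrals $I_k=\int_0^\pi(1+\sin\phi)^{-k}d\phi$ satisfy $I_2=4/3$ and $I_3=14/15$. In polar coordinates,
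\begin{equation}\label{integrals}
\int\psi^2=\frac{I_2}6=\frac29,\qquad \int|\psi(z)||z_2|\,dz=\frac{I_2-I_3}6=\frac1{15}.
\end{equation}
By symmetry $\sum_t\psi_t=0$, so we may subtract a constant from $\Sigma(t,t+i)$ without changing $\E Y(i)$. Write the result as $\lambda w\,g(z(t))$. If $g$ is bounded and $1$-Lipschitz on each half of the unit disc, then Riemann approximation and \eqref{scales} give
\begin{equation}\label{riemann}
\lambda w\sum_t\psi_t\,g(z(t))=\Big(\frac92\int\psi g+o(1)\Big)\sqrt{r\log n}.
\end{equation}
In a clean window we can take $g(0)=0$, with $g$ $1$-Lipschitz on the whole disc. Pairing $(z_1,z_2)$ with $(z_1,-z_2)$ gives $|\int\psi g|\le\int|\psi||z_2|=1/15$.

In an aligned window $x$ is within $o(w)$ of $\Gamma$, so $|C^1_x(i)-C^0_x(i)|\ge(2-o(1))\lambda w$ for some $i$. Subtract the average of these two values. Up to an overall sign, $\sign(z_2)g(z)\ge1-|z|-o(1)$ wherever the weight is nonzero. Apply \eqref{riemann} to this lower bound, using $\int|\psi|(1-|z|)=2/9+1/15$.
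\end{proof}

\begin{lem}\label{lem:var}
Let $v(i)$ be the variance of $Y(i)$. Then $v(0)\le2$, and $v(i)\le1$ for $i\ne0$. In a clean or aligned window, $\max_i|\hat v(i)-v(i)|=o(1)$ with probability at least $1-n^{-10}$.
\end{lem}

\begin{proof}
Write $Y(i)=X^TAX$ with $A$ symmetric. Then $\|A\|=O(1/w)$, and $\|A\|_F^2$ is $1$ for $i=0$ and $1/2$ otherwise. The first claim follows from $v(i)=2\tr(A\Sigma A\Sigma)\le2\|A\|_F^2$.

By the formula for Gaussian fourth moments,
\[
v(i)=\sum_t\sum_{k\in\cM}\psi_t\psi_{t+k}\big[\Sigma(t,t+k)\Sigma(t+i,t+i+k)+\Sigma(t,t+k+i)\Sigma(t+i,t+k)\big].
\]
The rows of $\Sigma$ have norm at most $1$, so the absolute values of the brackets sum over $k$ to at most $2$. Hence replacing $\psi_{t+k}$ by $\psi_t$ costs at most
\[
2\sum_t|\psi_t|\max_{k\in\cM}|\psi_{t+k}-\psi_t|=O(m/w).
\]
Indeed, the difference is $O(1/w)$ at the $O(mw)$ pixels near the lines $|z_2|=\zeta$, and $O(m/w^2)$ elsewhere.

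Let $c^\pm$ be the autocovariance at $x$ of the texture that covers $\{\pm\psi_t>0\}$. For $t$ in this half, the rows $\Sigma(t,t+\cdot)$ and $\Sigma(t+i,t+i+\cdot)$ are within $2\lambda w=\Delta$ of $c^\pm$ in sup norm. They are thus within $(2m+1)\Delta=o(1)$ in Euclidean norm, and so
\[
v(i)=\tfrac12V_i(c^+)+\tfrac12V_i(c^-)+o(1).
\]
Finally, apply Lemma~\ref{lem:tail} to each $w\,\hat c^\pm(k)$ and take a union bound. With probability at least $1-n^{-10}$,
\[
\|\hat c^\pm-c^\pm\|_\infty\le\Delta+O(\sqrt{\log n}/w)=O(\Delta).
\]
Then $|\hat c^\pm-c^\pm|=O(m\Delta)=o(1)$, which gives the second claim.
\end{proof}

\begin{lem}\label{lem:fire}
Let $\eta=\epsilon^2/4$. A clean window fires with probability at most $n^{-s-q-\eta}$. An aligned window fires with probability at least $n^{-s+\eta}$.
\end{lem}

\begin{proof}
We work on the event in Lemma~\ref{lem:var}, at a cost of $n^{-10}$. By Lemma~\ref{lem:mean}, a clean window fires only if $|Y(i)-\E Y(i)|>(\tau_i\sqrt{v(i)}+\epsilon)\sqrt{\log n}$ for some $i$. By Lemma~\ref{lem:tail} and $|\cM|\le n$, this has probability at most
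\[
4\sum_{i\in\cM}n^{-\tau_i^2/2}\le8n^{-s-q-\epsilon^2/2}.
\]

In an aligned window take the lag $i$ from Lemma~\ref{lem:mean}, say with $\E Y(i)>0$. The window fires if
\[
Y(i)-\E Y(i)>\big(\tau_i\sqrt{v(i)}+3\epsilon-\sqrt r\big)\sqrt{\log n}.
\]
Put $a=\sqrt{2s}-\epsilon$. By Lemmas~\ref{lem:var} and~\ref{lem:constants}(a), $(\tau_i-a)\sqrt{v(i)}\le\sqrt{\bar\kappa}+3\epsilon$, whether or not $i=0$. Since $\sqrt r\ge\sqrt{\bar\kappa}+10\epsilon$, the right side of the display is at most $(a\sqrt{v(i)}-\epsilon)\sqrt{\log n}$. By Lemma~\ref{lem:tail}, the probability is at least $n^{-a^2/2-o(1)}$, and $a^2/2\le s-\epsilon^2/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $r>\bar\kappa(\gamma)$. Under Assumptions~\ref{a1}--\ref{a4}, with probability tending to $1$, Algorithm~\ref{alg} correctly labels all pixels of $\cT'$ farther than $3\rho=n^{1/2+q+o(1)}$ from $\Gamma$, up to an exchange of the two labels. In particular, $\cR_n(r)\to0$.
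\end{theorem}

\begin{proof}
We use two consequences of Assumption~\ref{a1}. On a disc of radius at most $3\ell$ that meets $\Gamma$, the gradient of $F$ stays within $n^{-\eta'}$ of a fixed vector of norm at least $1$, for some constant $\eta'>0$. So in that disc $\Gamma$ is a straight line up to $O(n^{-\eta'})$ times the radius, with one region on each side.

Suppose further that this vector is parallel, up to $o(1)$, to the direction $\nu$ of a tube, and that $\Gamma$ passes within $o(\ell)$ of the segment $[0,\ell]\times\{0\}$. By the implicit function theorem, $\Gamma$ is there a graph $z=f(u)$, $-\ell/2\le u\le3\ell/2$, with $f^{(k)}=O(n^{1-k})$ for $1\le k\le d$. Its Taylor polynomial $P^*$ of degree $d$ at $0$ satisfies
\begin{equation}\label{taylor}
|f-P^*|=O\big(n(\ell/n)^\gamma\big)=o(W).
\end{equation}
Also, by Assumption~\ref{a2}, the sections of any one tube are independent. We proceed in three steps.

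\emph{Step 1: every $y\in\Gamma$ at distance at least $3\ell+1$ from the frame is within $1$ of $\hat\Gamma$.} Let $x$ be the pixel nearest to $y$, and $\nu$ the direction nearest to that of $\nabla F(y/n)$. Then $|f(0)|\le2$ and $f'$ is polynomially small. Dropping the constant term of $P^*$ and rounding its other coefficients gives a tube with $|f-P|\le W/2$.

Each section of this tube contains a window centered within $w/\log n+1$ of $\Gamma$, and that window is aligned. Each part has of order $n^s$ sections. By Lemma~\ref{lem:fire} and Chernoff's bound, the tube is rejected with probability at most $\exp(-n^{\eta/2})$. A union bound over these tubes proves the claim, with probability tending to $1$.

\emph{Step 2: every $x\in\hat\Gamma$ is within $\rho$ of $\Gamma$.} In any tube, the expected number of sections in which a clean window fires is at most $n^{s+q+o(1)}n^{-s-q-\eta}\le n^{-\eta/2}$. By independence, that number reaches $\log n$ with probability at most $n^{-(\eta/2)\log n}$. So with probability tending to $1$ this happens in no tube, and every part of every accepted tube contains a window that is not clean.

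Taking every other part of an accepted tube, we get $d+1\ge2$ points $(u_j,z_j)$ of $\Gamma$ with $|z_j-P(u_j)|\le2W$ and with the $u_j$ at least $\ell/(2d+2)$ apart. The chord between two of them has slope $o(1)$, and $F$ vanishes at both ends. Hence $\nabla F$ is parallel to $\nu$ up to $o(1)$, and \eqref{taylor} applies. It follows that $|P^*-P|\le3W$ at each $u_j$. By Lagrange interpolation, $|f(0)|=|P^*(0)-P(0)|=O(W)\le\rho$.

\emph{Step 3: the labels are correct.} By Step 1, safe pixels are farther than $2\rho-1$ from $\Gamma$, and every link between different regions is marked. By local straightness, a link within one region stays at distance $(2-o(1))\rho$ or more from $\Gamma$, so by Step 2 it is not marked.

By Step 2 again, the pixels of $\cT'$ farther than $3\rho$ from $\Gamma$ are safe. Every pixel of $\cT'$ is within $13\rho$ of such a pixel: move until $5\rho$ inside $\cT'$, and then, if necessary, $4\rho$ away from $\Gamma$. The graph of links is therefore connected, and all safe pixels are labeled correctly. The other pixels make up a fraction $O(\ell/n)=o(1)$ of the image.
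\end{proof}

\section{Below the Threshold}\label{sec:below}

We now fix $r<\kappa(\gamma)$. In Section~\ref{sec:prior} we build a random pair of textures. In Section~\ref{sec:lower} we show that the resulting image is indistinguishable from one with no boundary. We define the field on the larger grid $\{-n,\dots,2n\}^2$ to avoid edge effects. Discarding the extra pixels cannot increase a total variation distance.

\subsection{Model}\label{sec:prior}

\paragraph{The background.} Let $h=\lfloor w/\log n\rfloor$ and $K=\lceil8w/h\rceil$. Divide the points of $h\mathbb Z^2$, called sites, into $K^2$ classes modulo $Kh$. Give each class its own set of $p=\lfloor m^2/\log^3n\rfloor=n^{1-o(1)}$ lags in $\cM$, all with odd positive first coordinate. These sets can be disjoint, since their union $\cI$ needs only $O(m^2/\log n)$ lags.

Let $T$ be the triangle wave with period $Kh$ and slopes $\pm1$ such that $T(z)=z$ for $|z|\le Kh/4$. If $i$ belongs to the class of the site $c$, put $T_i(y)=T(y_2-c_2)$. Let $R_i$ be the symmetric matrix with entries $\lambda T_i(t)$ at $(t,t+i)$ and $(t+i,t)$, and zero elsewhere. Then $\|R_i\|=O(\Delta)$.

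For symmetric $N\times N$ matrices and independent uniform signs $\sigma_i$, \citet[Theorem~4.1]{tropp} gives
\[
\P\Big(\Big\|\sum_i\sigma_iR_i\Big\|\ge a\Big)\le2N\exp\Big(-\frac{a^2}{2\|\sum_iR_i^2\|}\Big).
\]
We can therefore fix signs such that $R=\sum_{i\in\cI}\sigma_iR_i$ has $\|R\|=O(\Delta\sqrt{|\cI|\log n})=O(m\Delta)$. Set $\delta=\|R\|+n^{-1/4}=o(1)$.

\paragraph{The boundary.} Let $\varphi$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. For $f_0\in\{1/4,3/4\}$ and independent variables $U_{kl}$ uniform on $[-1,1]$, define
\[
f(u)=f_0+\frac1{\log^2n}\sum_{k=0}^{\lceil\log_2n\rceil}2^{-k\gamma}\sum_{l\in\mathbb Z}U_{kl}\,\varphi(2^ku-l),\qquad F(y)=y_2-f(y_1).
\]
Each level $k$ has H\"older norm $O(\log^{-2}n)$. So Assumption~\ref{a1} holds, and $|f-f_0|$ and $|f'|$ are at most $1/\log n$.

\paragraph{The textures.} For $j=0,\dots,J=\lceil n/h\rceil$, take the site $(jh,\,h\lfloor nf(jh/n)/h\rfloor)$ and draw a uniform lag from its class, independently over $j$. Let $\xi$ be the resulting set of pairs (site, lag). With $w'=w+2h$, define for $i\in\cI$
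\begin{align*}
C^1_y(i)&=\sigma_i\lambda\max\Big\{T_i(y),\ \max_{c:\,(c,i)\in\xi}(w'-|y-c|)\Big\},\\
C^0_y(i)&=\sigma_i\lambda\min\Big\{T_i(y),\ \min_{c:\,(c,i)\in\xi}(|y-c|-w')\Big\},
\end{align*}
where an empty inner maximum or minimum is omitted. Put $C^k_y(-i)=C^k_{y-i}(i)$ and $C^k_y(0)=1-\delta$, and set all other lags to zero. Finally, let $\Sigma$ be the symmetric matrix with diagonal $1-\delta$, with $\Sigma(t,t+i)=C^k_t(i)$ for $t\in\cG_k$ and $i\in\cI$, and with zeros at all other lags.

\subsection{Theory}\label{sec:lower}

Let $\chi_t=1$ on $\cG_1$ and $\chi_t=-1$ on $\cG_0$. For $e=(c,i)\in\xi$, let $H_e$ be the symmetric matrix supported on the lags $\pm i$ with
\begin{equation}\label{bump}
H_e(t,t+i)=\sigma_i\chi_t\lambda\,\big(w'-|t-c|-\chi_t(t_2-c_2)\big)_+.
\end{equation}
This is essentially a rescaled copy of the kernel $\psi$. A tilde will denote an independent draw of $(f,\xi)$ with the same $f_0$.

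\begin{lem}\label{lem:valid}
We have $\Sigma=(1-\delta)I+R+\sum_{e\in\xi}H_e$. This is a covariance matrix, and Assumptions~\ref{a1}--\ref{a4} hold. Moreover:
\begin{itemize}
\item[(a)] $\|H_e\|_F^2=(2+o(1))\,r\log n$;
\item[(b)] if $e\ne e'$, the support of $H_e$ is disjoint from those of $H_{e'}$ and $\tilde H_{e'}$;
\item[(c)] the absolute row sums of $\sum_eH_e$ are $O(\Delta\log n)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $(c,i)\in\xi$ and put $z=\chi_t(t_2-c_2)$. The bound on $f'$ gives $z\ge-h-|t-c|/\log n$. Hence \eqref{bump} vanishes unless $|t-c|\le(1+o(1))w$, and in that case $z=|t_2-c_2|+o(w)$. Now (a) follows from \eqref{scales} and \eqref{integrals}. Distinct sites that share a lag are at least $8w$ apart, which gives (b). Each pixel is within $3w$ of $O(\log n)$ sites of $\xi$, which gives (c).

Since $T$ is odd, the formula for $\Sigma$ follows from the identity
\[
(w'-|t-c|-T(z))_+=(w'-|t-c|-z)_+.
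\]
For $|t-c|\le2w$ this holds because $T(z)=z$. Otherwise the right side vanishes, and so does the left, because $T(z)\ge\min\{z,4w-z\}$.

By (c), $\|R+\sum_eH_e\|\le\delta$. So $\Sigma$ is positive definite and Assumption~\ref{a2} holds. Maxima and minima of $1$-Lipschitz functions are $1$-Lipschitz, which gives Assumption~\ref{a3}. Each $y\in\Gamma$ is within $2h$ of $c$ for some $(c,i)\in\xi$. Then $|C^1_y(i)-C^0_y(i)|\ge2\lambda(w'-2h)=\Delta$, which is Assumption~\ref{a4}.
\end{proof}

By Lemma~\ref{lem:constants}(b) and $r<\kappa(\gamma)$, we can fix $\theta\in[1/\gamma,1]$ with
\begin{equation}\label{theta}
\theta(1+\theta)r/2-\theta+b<0.
\end{equation}
For a set $S$ of pairs (site, lag), write $\pi(S)=\P(S\subset\tilde\xi)$.

\begin{lem}\label{lem:overlap}
If $D=n^{\theta(1+\theta)r/2+o(1)}$, then uniformly in $\xi$,
\[
\sum_{\emptyset\ne S\subset\xi}D^{|S|}\pi(S)^\theta\to0.
\]
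\end{lem}

\begin{proof}
Let $S$ occupy the columns $j_1<\dots<j_a$, and put $u_\iota=j_\iota h/n$. The event $S\subset\tilde\xi$ prescribes $a$ lags, which contributes a factor $p^{-a}$. It also confines each $\tilde f(u_\iota)$ to an interval of length $h/n$.

For $\iota\ge2$ let $g=j_\iota-j_{\iota-1}$. Choose $k$ with $2^{1-k}\le gh/n<2^{2-k}$, and let $l$ be an integer nearest to $2^ku_\iota$. The variable $\tilde U_{kl}$ enters $\tilde f(u_\iota)$ with coefficient $2^{-k\gamma}/\log^2n$, and does not enter $\tilde f(u_1),\dots,\tilde f(u_{\iota-1})$. Given all the other variables, constraint $\iota$ thus holds with probability at most
\[
\min\big\{1,\ (h/n)2^{k\gamma}\log^2n\big\}\le\min\{1,(N/g)^\gamma\},\qquad\text{where }N=n^{b+o(1)}.
\]
In the same way, using $k=0$, the first constraint has probability at most $n^{-1/2+o(1)}$.

Raise these bounds to the power $\theta$ and sum over the columns. Since $\theta\ge1/\gamma$, the first column contributes at most $n^{(1-\theta)/2+o(1)}\le n^{b+o(1)}$. Each later column contributes at most $\sum_{g\le J}N/g=n^{b+o(1)}$. The whole sum is at most $\sum_{a\ge1}(Dp^{-\theta}n^{b+o(1)})^a$, which tends to $0$ by \eqref{theta}.
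\end{proof}

\begin{lem}\label{lem:tv}
For either value of $f_0$, the law of $X$, averaged over $(f,\xi)$, is within $o(1)$ of $N(0,(1-\delta)I+R)$ in total variation.
\end{lem}

\begin{proof}
For $S\subset\xi$ let $A_S=\sum_{e\in S}H_e/(1-2\delta)$, and let $A=A_\xi$. We can write $X=\sqrt{1-2\delta}\,X'+X''$, where $X'\sim N(0,I+A)$ and $X''\sim N(0,\delta I+R)$ is independent of everything else. It suffices to show that the averaged law of $X'$ is within $o(1)$ of $N(0,I)$. Write $\E_0$ for expectation when $X'\sim N(0,I)$.

Let $M$ be a linear combination of the matrices $A_{\{e\}}$ and $\tilde A_{\{e\}}$ with coefficients in $[0,2]$. By Lemma~\ref{lem:valid}, $\|M\|\le n^{-1/2+o(1)}$ and $\|M\|_F^2\le n^{1/2+o(1)}$, so $\|M\|^2\|M\|_F^2\to0$. Also, $M$ only connects pixels whose first coordinates have opposite parity, so its odd powers have trace zero. Therefore
\begin{equation}\label{mgf}
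\log\E_0\exp\big(\tfrac12X'^TMX'\big)=\sum_{k\ge1}\frac{\tr M^k}{2k}=\tfrac14\|M\|_F^2+o(1).
\end{equation}
The Kullback--Leibler divergence of $N(0,I+A)$ from $N(0,(I-A)^{-1})$ is $O(\tr A^4)=o(1)$. By \eqref{mgf}, the latter law has density $(1+o(1))Z_\xi$ with respect to $N(0,I)$, where
\[
Z_S=\exp\big(\tfrac12X'^TA_SX'-\tfrac14\|A_S\|_F^2\big).
\]
So it remains to show that the average $\bar Z$ of $Z_\xi$ over $(f,\xi)$ satisfies $\E_0|\bar Z-1|\to0$.

By \eqref{mgf} and Lemma~\ref{lem:valid}(b),
\begin{align}
\log\E_0[Z_\xi Z_S^\theta]&=\tfrac{\theta(1+\theta)}4\|A_S\|_F^2+o(1)&&\text{for }S\subset\xi,\label{m1}\\
\log\E_0[Z_\xi\tilde Z_{\tilde\xi}Z_S^{\theta-1}]&=\tfrac{\theta^2-\theta}4\|A_S\|_F^2+\tfrac\theta2\tr(A_S\tilde A_S)+o(1)&&\text{for }S=\xi\cap\tilde\xi.\label{m2}
\end{align}
By Lemma~\ref{lem:valid}(a) and the Cauchy--Schwarz inequality, both expectations are at most $(1+o(1))D^{|S|}$, for some $D$ as in Lemma~\ref{lem:overlap}.

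Consider the event
\[
\Omega=\{\pi(S)Z_S\le1\text{ for all }S\subset\xi\},
\]
and let $Z^*$ be the average of $Z_\xi\mathbf 1_\Omega$ over $(f,\xi)$. We have $\mathbf 1_{\Omega^c}\le\sum_{S\ne\emptyset}(\pi(S)Z_S)^\theta$. So \eqref{m1} and Lemma~\ref{lem:overlap} give $\E_0|\bar Z-Z^*|\to0$, and in particular $\E_0Z^*\to1$.

Since $\theta\le1$, we also have $\mathbf 1_\Omega\le(\pi(S)Z_S)^{\theta-1}$ for $S=\xi\cap\tilde\xi$. Given $(f,\xi)$, this intersection equals a particular set $S$ with probability at most $\pi(S)$. By \eqref{m2} and Lemma~\ref{lem:overlap},
\[
\E_0(Z^*)^2\le(1+o(1))\Big(1+\sup_\xi\sum_{\emptyset\ne S\subset\xi}D^{|S|}\pi(S)^\theta\Big)=1+o(1).
\]
Hence $Z^*\to1$ in $L^2$, and $\bar Z\to1$ in $L^1$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $r<\kappa(\gamma)$, then $\liminf_n\cR_n(r)\ge1/4$. If $r<1/2$, the same bound holds even when $\Gamma$ is known to be one of the two lines $y_2=n/4$ and $y_2=3n/4$.
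\end{theorem}

\begin{proof}
The error rate is a metric on partitions, and the partitions given by the two lines are at distance $1/2+o(1)$. Under the prior with a given $f_0$, the true partition is within $o(1)$ of the corresponding one of these. By Lemma~\ref{lem:tv}, the two averaged laws of $X$ are within $o(1)$ of each other. By the triangle inequality, the two average risks of any estimator sum to at least $1/2-o(1)$. Both priors are supported on the model, by Lemma~\ref{lem:valid}, so the first claim follows.

For the second claim take $f\equiv f_0$ and $\theta=1$. Then $\pi(S)=p^{-|S|}$ for $S\subset\xi$, and the sum in Lemma~\ref{lem:overlap} equals $(1+D/p)^{J+1}-1$. This tends to $0$ when $r<1/2$, and the rest of the argument is unchanged.
\end{proof}

\section{Example: Single-linkage on a Disc}\label{sec:example}

Algorithm~2 of \citet{zheng} tiles the image with square patches of side $2\sqrt n+1$. The feature of a patch is its center divided by $n$, together with its sample autocovariances at lags up to $\sqrt n$ in each coordinate. Two patches are linked when their features are within $(\log n)^{\beta/2}/\sqrt n$ in sup norm, where $1<\beta<2$. This method can fail far above the threshold, because patches form a chain across the boundary where it is tangent to the tiling.

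\begin{prp}\label{prp}
Let $\cG_1$ be the disc of radius $n/4$ at the center of the image. Let the pixels be independent, with variance $1-\Delta$ in $\cG_1$ and $1$ in $\cG_0$, where $0<\Delta\le n^{-1/4}$. With probability tending to $1$, the method just described puts all patches that do not meet the circle in a single cluster.
\end{prp}

\begin{proof}
Let $\phi_u$ be the fraction of the pixels of patch $u$ that lie in the disc. The sample autocovariance of $u$ has mean $1-\Delta\phi_u$ at lag $0$ and mean zero at other lags. By Lemma~\ref{lem:tail} and a union bound, with probability tending to $1$ all sample autocovariances are within $O(\sqrt{\log n/n})$ of their means. On this event, adjacent patches $u,v$ are linked whenever $|\phi_u-\phi_v|=O(n^{-1/4})$. In particular, the patches inside the disc are connected to each other, and so are those outside.

Take the highest row of patches that contains a patch inside the disc. This row lies within $O(\sqrt n)$ of the top of the circle, where the circle has slope $O(n^{-1/4})$. So $|\phi_u-\phi_v|=O(n^{-1/4})$ for all neighbors in the row, and the row joins the inside to the outside.
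\end{proof}

The jump condition behind Theorem~3.1 of \citet{zheng} is stated for covariances averaged over a patch. When variances are bounded, such averages differ by $O(n^{-1/2})$ at neighboring pixels and cannot jump by order $\log n/\sqrt n$. This is why we use pointwise covariances. Proposition~\ref{prp} shows that the guarantee in that theorem does not carry over to this reading.

\section{Discussion}\label{sec:discussion}

The smoothness of the boundary affects only the constant in the threshold. As $\gamma$ decreases to $1$, $\kappa(\gamma)$ increases to $1$, while knowing the boundary up to two candidates still requires $r\ge1/2$. The change at $\gamma_0$ has a simple meaning in the method. For $\gamma\ge\gamma_0$ we have $q=0$, and the tubes are about one window wide. For $\gamma<\gamma_0$ it pays to use longer and wider tubes and to look for rarer exceedances.

The bound $\|\Sigma\|\le1$ is a normalization. Under $\|\Sigma\|\le\sigma^2$ with $\sigma$ fixed, the threshold is multiplied by $\sigma$. We shortened the lag range of \citet{zheng} by a logarithmic factor so that the lags are small compared with $w$. The lower bound uses textures that are correlated at long lags and across the boundary. Narrower classes, such as Markov fields of a fixed order, may have smaller thresholds.

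The exact constant for $\gamma>3$ remains open, and we conjecture that it is $\kappa(\gamma)$. In that range the corresponding sparse detection problem is solved by comparing exceedance counts with their null expectations, which here depend on the unknown drift. Adapting to unknown $L$ and $\gamma$ is also open.

\appendix
\section{Miscellanea}
\subsection{Auxiliary results}

The first lemma is a standard moderate deviation estimate.

\begin{lem}\label{lem:tail}
Let $X\sim N(0,\Sigma)$ with $\|\Sigma\|\le1$, and let $A$ be symmetric with $\|A\|_F=O(1)$ and $\|A\|\le n^{-1/3}$. Let $Q=X^TAX-\E X^TAX$ have variance $v$. For fixed $a,\epsilon>0$,
\[
\P\big(Q>(a\sqrt v+\epsilon)\sqrt{\log n}\big)\le2n^{-a^2/2},\qquad
\P\big(Q>(a\sqrt v-\epsilon)\sqrt{\log n}\big)\ge n^{-a^2/2-o(1)}.
\]
The same holds for $-Q$.
\end{lem}

\begin{proof}
Let $\mu_k$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. Then $|\mu_k|\le n^{-1/3}$, $v=2\sum_k\mu_k^2=O(1)$, and
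\[
\Lambda(u):=\log\E e^{uQ}=\sum_k\big[-u\mu_k-\tfrac12\log(1-2u\mu_k)\big].
\]
For $|u|\le\log n$, Taylor expansion gives $\Lambda(u)=vu^2/2+o(1)$, $\Lambda'(u)=vu+o(1)$ and $\Lambda''(u)=v+o(1)$. The first claim is Chernoff's bound with $u=a\sqrt{\log n}/(\sqrt v+\epsilon/a)$.

If $a\sqrt v\le\epsilon/2$, the second claim follows from Chebyshev's inequality. Otherwise take $u=a\sqrt{\log n/v}$. Under the law tilted by $e^{uQ-\Lambda(u)}$, Chebyshev's inequality puts $Q$ within $O(1)$ of $vu=a\sqrt{v\log n}$ with probability at least $1/2$. Under the original law, this event has probability at least $\frac12\exp(-vu^2/2-O(u))=n^{-a^2/2-o(1)}$.
\end{proof}

\begin{lem}\label{lem:constants}
For every $\gamma>1$ the following hold.
\begin{itemize}
\item[(a)] $0\le q<s<1/2$, and $\sqrt{\bar\kappa}=\sqrt{2(1+s+q)}-\sqrt{2s}\ge\sqrt2\big(\sqrt{2(s+q)}-\sqrt{2s}\big)$.
\item[(b)] $\kappa=2(\theta-b)/(\theta(1+\theta))$ for some $\theta\in[1/\gamma,1]$.
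\item[(c)] $1\le\bar\kappa/\kappa\le8-4\sqrt3<1.018^4$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Both terms in the definition of $s$ are less than $1/2$, and $s-q=(\gamma-1)(1/2-s)>0$. The second term exceeds $b$ exactly when $\gamma<\gamma_0$. For $\gamma\ge\gamma_0$ we thus have $s=b$ and $q=0$, and the claim is immediate. For $\gamma<\gamma_0$ we have $1+s+q=(1+\gamma)^2s$, so
\[
\sqrt{2(1+s+q)}-\sqrt{2s}=\gamma\sqrt{2s}=\sqrt{\bar\kappa}.
\]
Since $q<s$, the last expression in (a) is at most $(2-\sqrt2)\sqrt{2s}$, which is smaller.

(b) Substitute $\theta=1/\gamma$, $\theta=b+\sqrt{b(1+b)}$ and $\theta=1$ in the three ranges of \eqref{kappa}. The middle value lies in $[1/\gamma,1]$ exactly when $\gamma_0\le\gamma\le3$.

(c) The ratio is $1$ for $\gamma\le3$. For $\gamma>3$, put $z=\sqrt{b/(1+b)}\in(1/2,1/\sqrt3)$. Then $\bar\kappa/\kappa=1+(2z-1)^2/(1-2z^2)$, which increases in $z$ from $1$ to $8-4\sqrt3$.
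\end{proof}

\end{document}
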